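# A Direct Proof of the Regret Bounds for Distribution-First Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Chen and Liu bound the regret of a treatment rule that plugs estimated conditional outcome distributions into a locally Hölder criterion. We prove their baseline and margin-refined theorems together, with the same hypotheses and constants, from one chain of three inequalities. The proof uses no lemma or truncation, and an example attains the refined bound for every margin function. It is shorter than the proof they give for these theorems. Its mechanism, however, is the classical one of Audibert and Tsybakov, and we do not claim a proof essentially simpler than theirs. The gain is larger for the kernel regret rate that Fang, Chen and Liu derive as an application. There we replace uniform empirical-process theory by a short rejection-sampling argument, which also removes a VC-type assumption and a logarithmic factor.

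## 1 Introduction

An individualized treatment rule chooses a treatment from a patient's covariates. When rare bad outcomes matter, treatments may be ranked by a quantile, a tail average or a prospect-theoretic utility. Fang, Chen and Liu [1] treat these criteria together: they estimate the conditional outcome law under each treatment, evaluate the criterion on the estimate, and choose the highest score.

Their main result, Theorem 2 of [1], bounds the regret by $2\bar e_n\Psi(2\bar e_n)$. Here $\bar e_n$ bounds the score error, and $\Psi$ bounds the probability of a small gap between treatments. Their proof first establishes an oracle inequality (Lemma 2). It then splits the loss at a free threshold (Lemma 3) and chooses the threshold so that a remainder vanishes. The case of zero error is handled separately through their Theorem 1.

**Problem description.** We ask how little is needed to prove this result at full strength, and to turn it into a rate for a concrete estimator.

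**Related work and our method.** The closest work is by Audibert and Tsybakov [2]. The threshold splitting is their inequality (1.8). Their sup-norm comparison lemma [2, Section 5] avoids it, because a plug-in classifier can err only where the estimation error is at least the margin. This is the shortest earlier argument we know. The same observation appears in the proof of Corollary 1(2) of [1], where it is combined with that paper's oracle inequality. Related bounds are known for treatment rules [3, 4], reinforcement learning [5] and contextual linear optimization [6]. Huang et al. [7] study the passage from distribution error to criterion error.

We use this same observation, applied directly to the scores of the optimal and the selected treatment. The classification argument encodes the decision as the sign of a contrast and uses an excess-risk identity. Neither step is needed here, and ties and additional treatments require no extra work. These are savings in presentation only.

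Our kernel bound also builds on known ideas. Averaging over the sample at a fixed covariate value is the approach of [2, Lemma 3.1] and [6]. Uniform convergence in the outcome at a fixed covariate value was studied by Stute [8]. We obtain the required moment bound from von Neumann's rejection sampling [9] and the Dvoretzky–Kiefer–Wolfowitz inequality [10].

**Contributions.** (1) We prove Theorems 1 and 2 of [1] in a single paragraph from the definitions. (2) We show that the refined bound is attained. (3) We give a simpler proof of a stronger form of the kernel regret rate in [1, Corollary 3].

## 2 Distribution-First Treatment Rules

Let $(X_i,A_i,Y_i)_{i=1}^n$ be independent copies of $(X,A,Y)\in\mathcal X\times\mathcal A\times\mathbb R$. Here $\mathcal X\subseteq\mathbb R^p$, and the treatment set $\mathcal A$ is finite. In [1] it has two elements. Put
$$F_a(y\mid x)=\mathbb P(Y\le y\mid X=x,A=a).$$
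Under the identification conditions of [1], this is the conditional law of the potential outcome. Those conditions play no further part.

Fix a real-valued criterion $\mathcal T$ on a class of distributions that contains each $F_a(\cdot\mid x)$ and its estimate $\widehat F_a(\cdot\mid x)$. We omit $\mathcal T$ from subscripts and superscripts. The true and estimated scores are
$$Q_a(x)=\mathcal T\{F_a(\cdot\mid x)\},\qquad \widehat Q_a(x)=\mathcal T\{\widehat F_a(\cdot\mid x)\}.$$
Choose $\pi(x)\in\arg\max_aQ_a(x)$ and $\widehat\pi(x)\in\arg\max_a\widehat Q_a(x)$, with ties broken arbitrarily. The loss and the regret are
$$\ell(x)=Q_{\pi(x)}(x)-Q_{\widehat\pi(x)}(x),\qquad \mathcal R(\widehat\pi)=\mathbb E_X\,\ell(X).$$
The symbols $\mathbb E_X$ and $\mathbb P_X$ refer to a new covariate, with the sample held fixed. All functions are assumed measurable.

## 3 Theoretical Properties

For a semimetric $d$ on distributions, define
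$$\delta_n(x)=\max_a d\{\widehat F_a(\cdot\mid x),F_a(\cdot\mid x)\},\qquad \delta_{n,\infty}=\sup_x\delta_n(x),\qquad e_{n,\infty}=\sup_{a,x}|\widehat Q_a(x)-Q_a(x)|.$$

**Assumption 1 (Hölder continuity).** There are $L,\epsilon>0$ and $0<\rho\le1$ such that, for all $a$ and $x$,
$$|\mathcal T(G)-Q_a(x)|\le L\,d\{G,F_a(\cdot\mid x)\}^\rho\quad\text{whenever}\quad d\{G,F_a(\cdot\mid x)\}\le\epsilon.$$

Write $\bar e_n=L\delta_{n,\infty}^{\rho}$.

**Theorem 1 (Baseline regret; [1, Theorem 1]).** *We have $\mathcal R(\widehat\pi)\le2e_{n,\infty}$. If Assumption 1 holds and $\delta_{n,\infty}\le\epsilon$, then $\mathcal R(\widehat\pi)\le2\bar e_n$.*

Let $\Delta(x)$ be the smallest positive number among the differences $Q_{\pi(x)}(x)-Q_a(x)$, $a\in\mathcal A$. If none is positive, set $\Delta(x)=\infty$.

**Assumption 2 (Margin condition).** There are $t_0>0$ and a nondecreasing $\Psi:[0,t_0]\to[0,1]$, with $\Psi(t)\to0$ as $t\downarrow0$, such that
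$$\mathbb P_X\{\Delta(X)\le t\}\le\Psi(t),\qquad 0\le t\le t_0.$$

Since $\Delta>0$, including $t=0$ adds nothing to the assumption in [1].

**Theorem 2 (Refined regret; [1, Theorem 2]).** *If Assumptions 1 and 2 hold, $\delta_{n,\infty}\le\epsilon$ and $2\bar e_n\le t_0$, then*
$$\mathcal R(\widehat\pi)\le2\bar e_n\Psi(2\bar e_n).$$

The reason is that the loss never exceeds $2\bar e_n$, and so it vanishes wherever $\Delta>2\bar e_n$. Appendix A.1 gives the proof of both theorems. The next result, proved in Appendix A.2, shows that a longer argument cannot give a smaller bound under these hypotheses.

**Proposition 1 (Attainment).** *Fix $L,\epsilon,\rho,t_0,\Psi$ as above, and $0<\delta\le\epsilon$ with $2L\delta^\rho\le t_0$. There are a two-treatment problem satisfying Assumptions 1 and 2, an estimate with $\delta_{n,\infty}=\delta$, and a plug-in rule for which Theorem 2 is an equality.*

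Appendix A.3 applies the proof of Theorem 2 at each covariate value separately, and obtains the kernel rate without estimating $\delta_{n,\infty}$.

## 4 Discussion

The proof of Theorem 2 uses Hölder continuity, the maximizing property of $\widehat\pi$, the definition of $\Delta$ and the margin inequality, each once. It needs no metric property of $d$ and no regularity of $\Psi$. It removes the auxiliary steps of the proof in [1], but we have not found a simpler idea than the one in [2].

For kernel rules the simplification changes the tools required. The route in [1] controls the error simultaneously at all covariate values, using VC-type classes and the results of Einmahl and Mason [11]. Regret is an average over covariates, so moment bounds at each value suffice. Our argument does not recover the uniform estimation bound [1, Theorem 4], and we do not treat forest estimators.

## A Additional theoretical details

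### A.1 Proof of the Main Results

*Proof of Theorems 1 and 2.* Let $e$ be any upper bound on all the errors $|\widehat Q_a(x)-Q_a(x)|$. Since $\widehat\pi$ maximizes the estimated score, at every $x$ we have
$$Q_\pi\;\le\;\widehat Q_\pi+e\;\le\;\widehat Q_{\widehat\pi}+e\;\le\;Q_{\widehat\pi}+2e.\tag{1}$$
Thus $\ell\le2e$. By the definition of $\Delta$, a loss smaller than $\Delta$ is zero. Hence $\ell\le2e\,\mathbf 1\{\Delta\le2e\}$, and
$$\mathcal R(\widehat\pi)\le2e\,\mathbb P_X\{\Delta(X)\le2e\}.$$
We may always take $e=e_{n,\infty}$, and Assumption 1 allows $e=\bar e_n$ when $\delta_{n,\infty}\le\epsilon$. Bounding the probability by $1$ gives Theorem 1. Bounding it by $\Psi(2\bar e_n)$ gives Theorem 2. ∎

### A.2 Attainment of the Bound

*Proof of Proposition 1.* Put $t=2L\delta^\rho$ and $b=\delta+\epsilon$. On laws $F$ with finite mean $\mu_F$, define
$$d(F,G)=|\mu_F-\mu_G|,\qquad \mathcal T(F)=L\min(|\mu_F|,\delta)^\rho-L\min(|\mu_F-b|,\delta)^\rho.$$
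The second term is constant when $|\mu_F|\le\epsilon$, and the first is constant when $|\mu_F-b|\le\epsilon$. So the inequality in Assumption 1 holds around the point masses at $0$ and $b$, whose scores are $-t/2$ and $t/2$.

Let $\mathcal X=\{0,1\}$ with $\mathbb P(X=1)=\Psi(t)$, and assign treatments $\pm1$ by a fair coin.

- At $x=0$, both outcomes equal $0$ and their laws are estimated exactly.
- At $x=1$, treatments $-1$ and $+1$ give outcomes $0$ and $b$. Their laws are estimated by the point masses at $\delta$ and $b-\delta$.

Then $\delta_{n,\infty}=\delta$, $\Delta(0)=\infty$ and $\Delta(1)=t$. Assumption 2 holds because
$$\mathbb P_X(\Delta\le u)=\Psi(t)\mathbf 1\{u\ge t\}\le\Psi(u),\qquad 0\le u\le t_0.$$
Both estimated scores at $x=1$ are zero, so we may take $\widehat\pi(1)=-1$. The regret is $t\Psi(t)$. ∎

### A.3 A Guarantee for the Kernel Estimator

Consider
$$\widehat F_a(y\mid x)=\frac{\sum_iK\{(X_i-x)/h\}\,\mathbf 1\{A_i=a\}\,\mathbf 1\{Y_i\le y\}}{\sum_iK\{(X_i-x)/h\}\,\mathbf 1\{A_i=a\}},$$
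with a fixed CDF substituted when the denominator vanishes. We write $\|\cdot\|_\infty$ for the supremum over $y$, and $\|Z\|_s=(\mathbb E|Z|^s)^{1/s}$ for finite $s$.

**Assumption 3 (Kernel conditions).** The covariate lies almost surely in a compact set $\mathcal X_0\subseteq\mathcal X$. There are positive constants $K_0,r_K,c_D,h_0,L_F,\beta$ such that, for all $a$ and all $x,x'\in\mathcal X_0$:

1. $0\le K\le K_0$, and $K(v)=0$ for $|v|>r_K$;
2. $\mathbb E[K\{(X-x)/h\}\mathbf 1\{A=a\}]\ge c_Dh^p$ for $0<h\le h_0$;
3. $\|F_a(\cdot\mid x)-F_a(\cdot\mid x')\|_\infty\le L_F|x-x'|^\beta$.

These conditions follow from [1, Assumption 5], which also requires VC-type classes and a design density bounded above.

**Theorem 3 (Kernel regret).** *Suppose that Assumption 1 holds with $d(F,G)=\|F-G\|_\infty$, and that Assumption 3 holds. Suppose also that $\mathbb P_X(\Delta\le t)\le C_\Delta t^\kappa$ for $0<t\le t_0$, where $\kappa\ge0$. Then there is a constant $C$ such that, for all $n\ge1$ and $0<h\le h_0$,*
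$$\mathbb E\,\mathcal R(\widehat\pi)\le C\{h^\beta+(nh^p)^{-1/2}\}^{\rho(1+\kappa)}.$$
*In particular, $h\asymp n^{-1/(2\beta+p)}$ gives expected regret $O\big(n^{-\beta\rho(1+\kappa)/(2\beta+p)}\big)$.*

The choice $\kappa=0$, $C_\Delta=1$ imposes no margin restriction. The corresponding rate in [1, Corollary 3] holds in probability and has $n/\log n$ in place of $n$.

We use one external result, the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [10]. If $F_k$ is the empirical CDF of $k\ge1$ independent draws from a CDF $F$, then
$$\mathbb P\{\sqrt k\,\|F_k-F\|_\infty>u\}\le2e^{-2u^2},\qquad u>0.\tag{2}$$

**Lemma 1 (Weighted empirical CDFs).** *Let $(W_i,Y_i)_{i=1}^n$ be i.i.d., with $0\le W_i\le1$ and $m=n\mathbb EW_1>0$. Put*
$$\widehat F(y)=\frac{\sum_iW_i\mathbf 1\{Y_i\le y\}}{\sum_iW_i},\qquad \bar F(y)=\frac{\mathbb E[W_1\mathbf 1\{Y_1\le y\}]}{\mathbb EW_1},$$
*where $\widehat F$ is a fixed CDF if all the weights vanish. For each $s\ge1$ there is a constant $C_s$, depending only on $s$, such that*
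$$\big\|\,\|\widehat F-\bar F\|_\infty\big\|_s\le C_sm^{-1/2}.$$

*Proof.* Since $\|\widehat F-\bar F\|_\infty\le1$, we may assume $m\ge1$. Given the data $\mathcal D$, retain each index $i$ independently with probability $W_i$. Let $I$ be the retained set and $N=|I|$, and put
$$Z(y)=\sum_{i\in I}\big(\mathbf 1\{Y_i\le y\}-\bar F(y)\big).$$
With $S=\sum_iW_i$, we have $\mathbb E[Z\mid\mathcal D]=S(\widehat F-\bar F)$ and $\mathbb E[N\mid\mathcal D]=S$, including when $S=0$. Therefore
$$m\|\widehat F-\bar F\|_\infty\le S\|\widehat F-\bar F\|_\infty+|S-m|\le\mathbb E\big[\|Z\|_\infty+|N-m|\;\big|\;\mathcal D\big].$$
By Jensen's inequality, it suffices to bound the $L_s$ norms of $|N-m|$ and $\|Z\|_\infty$ by multiples of $\sqrt m$.

The count $N$ is binomial with mean $m$. For $|\lambda|\le1$,
$$\mathbb Ee^{\lambda(N-m)}\le e^{m(e^\lambda-1-\lambda)}\le e^{m\lambda^2}.$$
Taking $\lambda=\pm m^{-1/2}$ gives $\mathbb E\exp(|N-m|/\sqrt m)\le6$, which proves the first bound.

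Conditionally on $I$ alone, the retained outcomes are i.i.d. with CDF $\bar F$. Integrating (2), and then using $N\le m+|N-m|$ and $m\ge1$, gives
$$\mathbb E\|Z\|_\infty^s\le C_s'\,\mathbb EN^{s/2}\le C_s''\,m^{s/2}.$$
This proves the second bound. ∎

*Proof of Theorem 3.* Put $r=h^\beta+(nh^p)^{-1/2}$. The constants below do not depend on $n$, $h$ or $x$.

Fix $a$ and $x\in\mathcal X_0$, and apply Lemma 1 with
$$W_i=K\{(X_i-x)/h\}\,\mathbf 1\{A_i=a\}/K_0.$$
Then $m\ge c_Dnh^p/K_0$. The CDF $\bar F$ is a mixture of the $F_a(\cdot\mid x')$ with $x'\in\mathcal X_0$ and $|x'-x|\le r_Kh$, so it lies within $L_F(r_Kh)^\beta$ of $F_a(\cdot\mid x)$. Summing over treatments gives
$$\|\delta_n(x)\|_{\kappa+2}\le C_1r.\tag{3}$$

By Assumption 1 and part 3 of Assumption 3, each $Q_a$ is continuous on the compact set $\mathcal X_0$. Hence $\ell\le M$ there for a constant $M$. Put
$$B(x)=\max(2L,M\epsilon^{-\rho})\,\delta_n(x)^\rho.$$
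If $\delta_n(x)\le\epsilon$, then (1) at the point $x$, with $e=L\delta_n(x)^\rho$, gives $\ell(x)\le B(x)$. Otherwise $\ell(x)\le M\le B(x)$. As in Appendix A.1, it follows that
$$\ell\le B\,\mathbf 1\{\Delta\le B\}\le\min\{B,\;B^{\kappa+2}/\Delta^{\kappa+1}\}.$$
By (3) and $\rho\le1$, we have $\|B(x)\|_{\kappa+2}\le\tau$, where $\tau=C_2r^\rho$. Averaging over the sample therefore gives
$$\mathbb E\,\ell(x)\le\tau\min\{1,(\tau/\Delta(x))^{\kappa+1}\}.$$

With $C_*=\max(C_\Delta,t_0^{-\kappa})$, the bound $\mathbb P_X(\Delta\le t)\le C_*t^\kappa$ holds for every $t>0$. By Tonelli's theorem,
$$\mathbb E\,\mathcal R(\widehat\pi)\le\tau\int_0^1\mathbb P_X\{\Delta\le\tau u^{-1/(\kappa+1)}\}\,du\le C_*\tau^{1+\kappa}\int_0^1u^{-\kappa/(\kappa+1)}\,du=(\kappa+1)C_*\tau^{1+\kappa}.$$
Substituting $\tau=C_2r^\rho$ completes the proof. ∎
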